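# The Exact Cost of Bounded Displacement in Active Ranking from Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the Bradley–Terry parameters of $n$ items form a Poisson process of rate $\lambda$. Quicksort is known to rank these items with $O(n\log n)$ noisy comparisons and maximum displacement $O(\lambda\log n)$. We determine what the best strategy achieves with a budget of this order. For every fixed $d\ge2$, maximum displacement $d$ has a sharp threshold at $(1/\log 2+\kappa(\lambda,d))\,n\log n$ comparisons. The constant $\kappa$ is given by a variational formula. It has order $\lambda/d+\lambda^2/d^2$ for $\lambda\ge1$, and it tends to $1/(2\log\cosh(x/2))$ when $d\to\infty$ and $d/\lambda\to x$. For large $\lambda$, the best maximum displacement attainable with $2n\log n$ comparisons is therefore $(3.09\ldots+o(1))\lambda$, and it can be attained with vanishing average displacement.

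## 1 Introduction

A ranking learned from noisy comparisons can be accurate on average and still be unfair to a few items. It is therefore natural to ask how large the worst error has to be for a given number of comparisons.

Maystre and Grossglauser [2015] study this question in the Bradley–Terry (BT) model with Poisson parameters. They show that Quicksort, with $O(n\log n)$ comparisons, has average displacement $O(\lambda^3)$ and maximum displacement $O(\lambda\log^2n)$. The later version of their paper [2017] improves these bounds to $O(\lambda^2)$ and $O(\lambda\log n)$.

We keep their model and optimize over all adaptive strategies. We obtain (a) the exact leading constant in the number of comparisons needed for maximum displacement $d$, for all $\lambda>0$ and $d\ge2$, (b) the exact constant when $n^{1-\beta}$ items may be disregarded, and (c) the order of these constants for all $\lambda\geq1$, and a closed form for large $\lambda$. It follows that (d) a budget of $cn\log n$ allows a bounded maximum displacement if and only if $c>1/\log2$, and that the best bound is then

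$$(2+o(1))\,\lambda\,\operatorname{arccosh}\exp\frac{1}{2(c-1/\log 2)}\qquad(\lambda\to\infty).$$

Section 2 introduces the constant $\kappa$ and evaluates it. Section 3 shows that it determines the threshold. Full proofs are in the appendices.

**Notations.** Logarithms are natural unless a base is shown. We identify items with their true ranks $1,\dots,n$. For a ranking $\sigma$, let

$$\Delta(\sigma)=\frac1n\sum_i|\sigma(i)-i|,\qquad \Delta_\infty(\sigma)=\max_i|\sigma(i)-i|.$$

We call $\sigma$ *valid* if $\Delta_\infty(\sigma)\le d$. When $\sigma$ is restricted to a subset of items, true and estimated ranks are both recomputed within the subset. Let $R_d(\sigma)$ be the least number of items whose removal makes $\sigma$ valid. "With high probability" (w.h.p.) means with probability $1-O(n^{-\alpha})$ for some $\alpha>0$. The parameters $\lambda>0$ and $d\ge2$ stay fixed as $n\to\infty$.

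### 1.1 Bradley–Terry Model

Let $F(x)=1/(1+e^{-x})$. The items have parameters $\theta_1<\dots<\theta_n$, with

$$X_i=\theta_{i+1}-\theta_i\ \sim\ \mathrm{Exp}(\lambda)\quad\text{i.i.d.}\tag{1}$$

Each time $i$ and $j$ are compared, $j$ wins with probability $F(\theta_j-\theta_i)$, independently of the past. A *strategy* sees the items only through names assigned by a uniformly random permutation. It chooses pairs adaptively, may randomize, may repeat pairs, and may depend on $\lambda$ and $d$. It has *budget* $m$ if it never makes more than $m$ comparisons.

### 1.2 Related Work

Ailon [2008] shows that the output of Quicksort has the same pairwise marginals as the BT model. Maystre and Grossglauser [2017] derive their $O(\lambda\log n)$ bound from this identity. Summed over pairs, it also gives $\mathbf E\Delta=O(\lambda)$. Falahatgar et al. [2018] use $O(n\log n)$ comparisons to order all pairs whose winning probability differs from $1/2$ by a fixed amount. Under (1), this yields maximum displacement $O(\log n/\log\log n)$. Ren et al. [2019] give instance-dependent bounds for exact ranking. None of these results identifies an optimal leading constant.

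Closest in spirit is the work of Gu and Xu [2023], who find the optimal constant for exact sorting when every comparison errs with the same probability. Their constant is a search term plus a verification term. We borrow their outline: sort a sample, insert the other items, finish within short lists, and count distant and nearby comparisons separately in the lower bound. In our setting many answers are correct, gaps can be arbitrarily small, and one comparison helps to verify many constraints. The verification term is thus a joint optimization problem over all items.

For a fixed number of items, the quantity $T$ defined below is the characteristic time of sequential testing [Chernoff, 1959; Garivier and Kaufmann, 2016], in the form that Degenne and Koolen [2019] give for several correct answers. Their theory keeps the instance fixed, whereas ours grows. Our strategy also uses ideas from Samplesort [Frazer and McKellar, 1970], from guess-and-confirm coding [Yamamoto and Itoh, 1979], and from the split likelihood-ratio test [Wasserman et al., 2020]. The proofs do not assume any result of these papers.

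## 2 Certifying a Ranking

We first ask how many comparisons are needed to *confirm* that a proposed ranking is valid.

### 2.1 Certificates

Let $D(x,x')$ be the Kullback–Leibler divergence from $\mathrm{Bern}(F(x))$ to $\mathrm{Bern}(F(x'))$. Take $y\in\mathbb R^N$ with distinct entries, a ranking $\sigma$ of the $N$ items, and weights $w_{ij}\ge0$ on unordered pairs, with total $|w|$. Let $\mathrm{Alt}(\sigma)$ be the set of vectors $y'$ with distinct entries for which $\sigma$ is not valid. Define

$$\Phi_{\sigma,w}(y)=\inf_{y'\in \mathrm{Alt}(\sigma)}\ \sum_{i<j}w_{ij}\,D(y_j-y_i,\;y'_j-y'_i),\tag{2}$$

with $\inf\emptyset=\infty$. We call $(\sigma,w)$ a *certificate* if $\Phi_{\sigma,w}(y)\ge1$. Let $T(y)$ be the infimum of $|w|$ over all certificates. Let $T^\circ(y)$ be the infimum over those in which $\sigma$ is the true ranking.

**Claim.** *Under (1), the following limits exist and are finite:*

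$$\kappa(\lambda,d)=\lim_{N\to\infty}\frac{\mathbf E\,T(\theta_1,\dots,\theta_N)}N,\qquad \kappa^\circ(\lambda,d)=\lim_{N\to\infty}\frac{\mathbf E\,T^\circ(\theta_1,\dots,\theta_N)}N .$$

### 2.2 The Cost per Item

**Theorem 1.** *(a) There is an absolute constant $C$ such that, for all $\lambda>0$ and $d\ge2$,*

$$\frac1{2\log\cosh\frac{d+1}{2\lambda}}\ \le\ \kappa\ \le\ \kappa^\circ\ \le\ C\left(\frac{1+\lambda}d+\frac{(1+\lambda)^2}{d^2}\right).$$

*In particular, both constants are $\Theta(\lambda/d+\lambda^2/d^2)$, uniformly in $\lambda\ge1$ and $d\ge2$.*

*(b) If $d\to\infty$ and $d/\lambda\to x\in(0,\infty)$, then both constants tend to $1/(2\log\cosh(x/2))$.*

The lower bound comes from moving a single item. For (b), we compare each item mostly with close neighbors, and add a thin layer of longer comparisons that prevents many items from moving together. The Claim and Theorem 1 are proved in Appendix A.

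## 3 Ranking by Searching and Certifying

### 3.1 The Threshold

The next two theorems are our main result. For $\beta=1$, the event $R_d(\sigma)<n^{1-\beta}$ is exactly the event $\Delta_\infty(\sigma)\le d$.

**Theorem 2.** *Assume (1), and let $d\ge2$ and $0<\beta\le1$.*

*(a) If $c>1/\log2+\beta\kappa(\lambda,d)$, some strategy with budget $cn\log n$ achieves $R_d(\sigma)<n^{1-\beta}$ w.h.p.*

*(b) If $c>1/\log2+\kappa^\circ(\lambda,d)$, some strategy with budget $cn\log n$ achieves both $\Delta_\infty(\sigma)\le d$ and $\Delta(\sigma)\le\varepsilon$ w.h.p., for every fixed $\varepsilon>0$.*

The strategy spends slightly more than $n\log_2n$ comparisons to split the items into short blocks of consecutive ranks. Within each block it estimates a nearly optimal certificate and checks it. A cautious routine runs alongside at a slow rate and limits the cost of a bad estimate. The proof is in Appendix B.

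**Theorem 3.** *Assume (1), and let $d\ge2$ and $0<\beta\le1$. If $c<1/\log2+\beta\kappa(\lambda,d)$, then $\mathbf P(R_d(\sigma)<n^{1-\beta})\to0$, uniformly over strategies with budget $cn\log n$.*

An encoding argument shows that almost $n\log_2n$ comparisons must involve items of distant ranks. If too few comparisons remain, a positive fraction of all windows of consecutive items have no certificate. In each such window, a small change of the parameters invalidates $\sigma$ and explains the data almost as well. Together, these alternatives would carry posterior mass greater than one. The proof is in Appendix C.

### 3.2 The Best Displacement for a Given Budget

Let $d^*(\lambda,c)$ be the least $d$ for which some strategy with budget $cn\log n$ has $\mathbf P(\Delta_\infty\le d)\to1$.

**Corollary 1.** *For every $\lambda>0$, $d^*(\lambda,c)$ is finite if and only if $c>1/\log2$. For such $c$,*

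$$\lim_{\lambda\to\infty}\frac{d^*(\lambda,c)}\lambda=x_c:=2\operatorname{arccosh}\exp\frac1{2(c-1/\log2)} .$$

*Both statements still hold if we also require $\Delta(\sigma)\to0$ in probability.*

*Proof.* By Theorem 1(a), $\kappa>0$ for every $d$, and $\kappa^\circ\to0$ as $d\to\infty$. Theorems 2(b) and 3 then give the first statement. The function $1/(2\log\cosh(x/2))$ is strictly decreasing and equals $c-1/\log2$ at $x_c$. Take $d=\lceil x\lambda\rceil$ and apply Theorem 1(b), together with Theorem 2(b) if $x>x_c$ and Theorem 3 if $x<x_c$. ∎

On noiseless data, Quicksort makes about $2n\log n$ comparisons. At this budget, $x_2\approx3.09$.

## 4 Conclusion

The cost of bounded displacement is the sum of a search cost $n\log_2n$, which does not depend on the noise, and a certification cost $\kappa\,n\log n$. Our results count comparisons only, and we do not bound the time needed to compute certificates. Unlike Quicksort, our strategy relies on repeated comparisons of the same pair. We have not found a closed form for $\kappa$ at finite $d$, and we do not know whether $\kappa=\kappa^\circ$.

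## A Analysis of Certificates

We extend the gaps $X_i$, and hence $\theta$, to all $i\in\mathbb Z$. We have

$$D(x,x')=\int_x^{x'}\big(F(t)-F(x)\big)\,dt.$$

So $D$ grows when either argument moves away from the other, and it is $1$-Lipschitz in $x'$. Direct computation, Pinsker's inequality and the bound $F'(t)\le e^{-|t|}$ give, respectively,

$$D(0,x)=\log\cosh\frac x2,\qquad \frac1{D(x,0)}\le2\Big(1+\frac4{x^2}\Big),\qquad D(x,x+u)\le\frac{u^2}2e^{|u|-|x|}.\tag{3}$$

We also need

$$D(z,z+u)\le2D(x,x+u)\qquad\text{for }0\le x\le z.\tag{4}$$

For $u>0$, integrate the inequality $F(z+t)-F(z)\le F(x+t)-F(x)$ over $t\in[0,u]$. For $u<0$, integrate $F(z)-F(z-t)\le2(F(x)-F(x-t))$ over $t\in[0,|u|]$. If $x\ge t/2$, this last inequality holds even without the factor 2. If $x<t/2$, then $[x-t,x]$ contains $[-t/2,0]$, whose logistic mass is half the largest mass of any interval of length $t$.

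We call the sum in (2) the *divergence* of $y'$. We say that $w$ *forces* a property if every $y'$ of divergence less than 1 has it. Thus $(\sigma,w)$ is a certificate exactly when $w$ forces $\sigma$ to be valid.

**Lemma 1.** *A ranking is valid if and only if every item is inverted with at most $d$ larger items and at most $d$ smaller items. Hence every restriction of a valid ranking is valid.*

*Proof.* If $\sigma$ is valid, the items $1,\dots,i$ have positions at most $i+d$. So does each $j>i$ with $\sigma(j)<\sigma(i)$, and therefore there are at most $d$ such $j$. The other side is symmetric. Conversely, $\sigma(i)-i$ is the difference of the two counts. ∎

Define

$$h_i=2(d+1)\big(1+4(\theta_{i+d+1}-\theta_i)^{-2}\big).$$

The difference here has a Gamma law of shape $d+1\ge3$, so $\mathbf Eh_i^{5/4}<\infty$. By Hölder's inequality, every event $E$ satisfies

$$\mathbf E[h_i\mathbf 1_E]\le\|h_i\|_{5/4}\,\mathbf P(E)^{1/5}.\tag{5}$$

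**Lemma 2.** *For every interval $I$ of ranks, $T(\theta_I)\le T^\circ(\theta_I)\le\sum_{i\in I}h_i$.*

*Proof.* Put weight $1/D(\theta_j-\theta_i,0)$ on each pair with $d+1\le j-i\le2d+1$. This forces these pairs to keep their order. By transitivity, all pairs with $j-i>d$ keep their order. The total weight is bounded by (3). ∎

### A.1 Proof of the Claim

Suppose that consecutive intervals of items have certificates and are separated by gaps of at least $\gamma$. Between two adjacent intervals, put weight $1/D(\gamma,0)$ on each pair formed by one of the last $d+1$ items in the lower ranking and one of the first $d+1$ items in the upper ranking. A valid ranking has the maximum among its last $d+1$ items and the minimum among its first $d+1$. The combined weights therefore force the intervals to stay in order, and they certify the concatenated ranking.

Write $t_N=\mathbf ET(\theta_1,\dots,\theta_N)$. Split $M$ items into runs of length $N$, and merge runs separated by a gap smaller than $\gamma=N^{-1/3}$. Use Lemma 2 on the merged runs and on the last, incomplete run. An item lies in a merged run with probability at most $2\lambda\gamma$. By (3) and (5),

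$$\limsup_{M\to\infty} t_M/M\le t_N/N+O(N^{-1/3})+O(N^{-1/15}).$$

Taking the lower limit in $N$ proves convergence. Lemma 2 gives finiteness. The same proof applies to $T^\circ$. ∎

### A.2 Proof of Theorem 1

**Lower bound.** Let $(\sigma,w)$ be a certificate for $\theta_1,\dots,\theta_N$. Then $\sigma$ is valid for $\theta$. Take an item $i$ whose position $r=\sigma(i)$ satisfies $d+1<r<N-d$, and put

$$a=\theta_{r+d+1}-\theta_i>0,\qquad a'=\theta_i-\theta_{r-d-1}>0,\qquad z_r=a+a'.$$

Raising $\theta_i$ by slightly more than $a$, or lowering it by slightly more than $a'$, makes $\sigma$ invalid. With $s_j=\theta_i-\theta_j$, it follows that

$$\sum_jw_{ij}\Big(\frac{D(s_j,s_j+a)}a+\frac{D(s_j,s_j-a')}{a'}\Big)\ge\frac1a+\frac1{a'}\ge\frac4{z_r}.$$

The expression in parentheses equals

$$\int_0^1\big(F(s_j+ta)-F(s_j-ta')\big)dt\ \le\ \int_0^1\tanh\frac{tz_r}4\,dt=\frac4{z_r}\log\cosh\frac{z_r}4 .$$

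Hence $\sum_jw_{ij}\ge1/\log\cosh(z_r/4)$, and summing over $i$ gives

$$2|w|\ge\sum_r\frac1{\log\cosh(z_r/4)}.$$

The right side does not depend on $\sigma$, and $\mathbf Ez_r=(2d+2)/\lambda$. For $f=\log\cosh$ we have $f\le\sinh^2$, so $ff''\le (f')^2$ and $1/f$ is convex on $(0,\infty)$. Jensen's inequality gives the bound.

**Upper bound in (a).** For $d\le7$, Lemma 2 suffices. Otherwise let $k=\lfloor(d+1)/3\rfloor\ge3$, take $N\equiv1\pmod k$, and set $a_s=1+sk$. Segment $s$ consists of the items $a_{s-1}<i\le a_s$. Let $Y_s$ be the sum of $\min(X_i,1)$ over the $k$ gaps between $a_{s-1}$ and $a_s$.

We first force

$$y'_{a_s}-y'_{a_{s-1}}>Y_s/12.$$

If $Y_s<1$, the weight $1/D(Y_s,Y_s/12)=O(Y_s^{-2})$ on this pair does it. If $Y_s\ge1$, group the gaps greedily into $r\ge Y_s/3$ consecutive links, each of length at least 1. A link of length $x\ge1$ satisfies $D(x,x')\ge(1/2-x')/10$ for all $x'$, because $F(1)-F(1/2)>1/10$. Weight $40/r$ on the endpoints of each link thus forces the total length to exceed $r/4$.

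Next, for each $i$ in segment $s$, put weight $1/\log\cosh(Y_{s+1}/24)$ on $\{i,a_s\}$ and weight $1/\log\cosh(Y_{s-1}/24)$ on $\{a_{s-1},i\}$. We omit degenerate pairs and terms that refer to items outside $[N]$. By (3) and the monotonicity of $D$, this forces

$$y'_{a_{s-2}}<y'_i<y'_{a_{s+1}}.$$

Items whose segment indices differ by at least 3 therefore keep their order. This includes all pairs at rank distance at least $d+1\ge 3k$, so the true ranking is certified.

Finally, $\min(X_i,1)$ stochastically dominates $U/(1+\lambda)$ for $U$ uniform on $[0,1]$. The inequality of arithmetic and geometric means gives

$$\mathbf EY_s^{-2}\le\frac{(1+\lambda)^2}{k^2}\Big(1-\frac2k\Big)^{-k}\le\frac{27(1+\lambda)^2}{k^2}.$$

The expected weight per item is $O(1/k+\mathbf EY_s^{-1}+\mathbf EY_s^{-2})$ with an absolute constant. This proves (a).

**Part (b).** The lower bound follows from (a). For the upper bound, fix $0<\varepsilon<1/6$ and set

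$$k=\lceil\varepsilon d\rceil,\qquad L_\varepsilon=\min\{D(s,s+u):|s|\le3\varepsilon x,\ |u|\ge(1-5\varepsilon)x\}.$$

Put weight $(1+\varepsilon)/(2kL_\varepsilon)$ on all pairs at rank distance at most $k$. Add weight $\varepsilon/d$ on all pairs at rank distance at most $6d$.

A *core* is an interval of $4d+1$ ranks. Its *window* extends it by $d$ ranks on each side. Call the core *typical* if its window lies in $[N]$ and all $i,j$ in the window satisfy

$$|\theta_j-\theta_i-(j-i)x/d|\le\varepsilon x .$$

For every other core, add the weights of Lemma 2. Away from the ends of $[N]$, a Chernoff bound shows that a core is atypical with probability $e^{-\Omega(d)}$. Also $\|h_i\|_{5/4}=O(d)$. By (5), the expected weight per item as $N\to\infty$ is at most

$$(1+\varepsilon)/(2L_\varepsilon)+6\varepsilon+O(d^2)e^{-\Omega(d)}.\tag{6}$$

Let $y'=\theta+u$ have divergence less than 1, and consider a typical core. Shift $u$ so that its median on the window is 0. Call an item of the window an *outlier* if $|u_i|>\varepsilon x$. An outlier has at least $3d$ partners $j$ in the window with $|u_i-u_j|>\varepsilon x$. True differences in the window are at most $7x$, so each such pair has $D$ bounded below by a positive constant. The weights $\varepsilon/d$ therefore allow only $O(1)$ outliers, with a bound that depends only on $x$ and $\varepsilon$.

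If a core item had $|u_i|\ge(1-4\varepsilon)x$, its $2k-O(1)$ non-outlier neighbors would contribute divergence at least 1 for large $d$. So every core item has $|u_i|<(1-4\varepsilon)x$. A non-outlier $j$ inverted with $i$ then satisfies $|\theta_i-\theta_j|<(1-3\varepsilon)x$, and hence $|i-j|<(1-2\varepsilon)d$. Within the core, $i$ has at most $(1-2\varepsilon)d+O(1)\le d$ inversions on each side.

Thus the identity ranking is valid for $y'$ on every core. Pairs at rank distance in $[2d,4d]$ consequently keep their order, and by transitivity so do all more distant pairs. All inversions of a given item then lie in a single core, so Lemma 1 shows that the identity is valid on $[N]$. Hence (6) bounds $\kappa^\circ$. Let $d\to\infty$ and then $\varepsilon\to0$, noting that $L_\varepsilon\to\log\cosh(x/2)$. ∎

## B Analysis of the Strategy

Put $b=\lceil\log^2n\rceil$. The strategy halts with an arbitrary output if it exhausts its budget. We will show that w.h.p. this does not happen. In union bounds, we may therefore assume that it makes fewer than $n^2$ comparisons.

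**Lemma 3.** *Let $(\xi_j)_{j\in\mathbb Z}$ be independent. Let $Y_i\ge0$ be a function of the $\xi_j$ with $|j-i|=O(b)$, and suppose that $\mathbf EY_i^{5/4}\le(\log n)^{O(1)}$, both uniformly in $i$. For fixed $\varepsilon>0$, w.h.p. $\sum_{i=1}^nY_i\le\sum_{i=1}^n\mathbf EY_i+\varepsilon n$.*

*Proof.* With probability $1-n^{-1/8+o(1)}$, no $Y_i$ exceeds $n^{9/10}$. The sum of the variables truncated at this level has variance at most $n^{1+27/40+o(1)}$. Apply Chebyshev's inequality. ∎

For $0<\gamma\le1$, a *$\gamma$-test* of $i$ against $j$ compares them $\lceil1000\gamma^{-2}\log n\rceil$ times. It answers *above* if $i$ wins a fraction at least $F(3\gamma/2)$, *below* if the fraction is at most $F(-3\gamma/2)$, and *close* otherwise. We have $F'\ge1/10$ on $[-2,2]$. By Hoeffding's inequality, except with probability $2n^{-5}$, the three answers imply respectively

$$\theta_i-\theta_j>\gamma,\qquad\theta_i-\theta_j<-\gamma,\qquad|\theta_i-\theta_j|<2\gamma .\tag{7}$$

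We work on the event, which holds w.h.p., that (7) is true for all tests.

### B.1 Splitting the Items into Blocks

Fix an integer $K\ge3$ and put $\gamma=1/K$. Independently, make each item a *candidate* with probability $\rho=K^{-3}$, and *mark* each candidate with probability $K^{-5}$. An item is thus marked with probability $q=K^{-8}$. For the analysis we extend these coins to $\mathbb Z$. An item is *isolated* if both adjacent gaps exceed $2\gamma$.

Algorithm 1 maintains a sorted list, the *ladder*. A *slot* is a place between consecutive ladder items or at either end. A *search* is a binary search for a slot, with one comparison per step. Checks against a missing neighbor are skipped.

> **Algorithm 1: Split**
>
> 1. For each candidate $i$ in turn, search for a slot and run a $\gamma$-test against both of its neighbors. If a test answers *close*, leave $i$ out of the ladder. If both confirm the slot, insert $i$. Otherwise repeat.
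> 2. For each item outside the ladder, search for a slot and compare the item $t$ times with each neighbor, where $t$ is the least odd integer at least $20K^{-1}\log n$. Assign the slot if both majorities confirm it. Otherwise repeat.
> 3. For each marked ladder item $p$, run a $\gamma$-test against every item assigned to one of the $K^2$ nearest slots on either side. If no test answers *close*, declare $p$ a *separator*.

A *block* is a maximal interval of ranks that contains no separator.

**Lemma 4.** *W.h.p., Algorithm 1 identifies the blocks and their order relative to the separators, every isolated marked item is a separator, and every block has fewer than $b$ items. The number of comparisons is at most $(1/\log2+C_\lambda/K)\,n\log n$, where $C_\lambda$ depends only on $\lambda$.*

*Proof.* The following statements hold w.h.p.

- Every majority between items at parameter distance at least $K$ is correct, since each errs with probability at most $2^te^{-Kt/2}\le n^{-5}$.
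- Items at rank distance at least $b$ have parameter distance at least $5\log n$, and every comparison made between such items is correct.
- Any $b$ consecutive ranks in $[n]$ contain an isolated marked item. Indeed, along every second rank these events are independent and have constant probability.

*Correctness.* By (7), the ladder is correctly ordered with spacings greater than $\gamma$, every isolated candidate enters it, and every isolated marked item becomes a separator. An item assigned to the slot between $a$ and $a'$ has its parameter in $(\theta_a-K,\theta_{a'}+K)$. Since $K^2$ ladder steps span more than $K$, an item that is not tested against $p$ lies on the side of $p$ indicated by its slot. Hence every item is correctly placed relative to every separator.

*Steps 1 and 2.* For each item $i$, each step and each round, draw in advance independent randomness for a search outcome and a majority outcome against every other item. Call the round *lucky* if these outcomes are correct for all candidates $j\neq i$ with $|j-i|<b$. A lucky round ends the loop.

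A majority is at least as reliable as a single comparison. So, given $\theta$ and the candidates, the index $G_i$ of the first lucky round is geometric, with mean at most

$$\prod_{j\neq i\text{ candidate}}\big(1+e^{-|\theta_j-\theta_i|}\big)^2.$$

Seen from $\theta_i$, the other candidates form a Poisson process of rate $\lambda\rho$. Therefore

$$\mathbf EG_i\le\exp\Big(\lambda\rho\int_{\mathbb R}(2e^{-|x|}+e^{-2|x|})\,dx\Big)=e^{5\lambda\rho},$$

and likewise $\mathbf EG_i^2=O(1)$. Moreover, $G_i$ is independent of whether $i$ is a candidate.

By Lemma 3, w.h.p. Step 1 has $O(\rho n)$ rounds, each of cost $O(K^2\log n)$. Step 2 has at most $(1+O(\rho))n$ rounds, each of cost at most $\log_2n+1+2t$. The implied constants depend only on $\lambda$.

*Step 3.* Let $W_p$ be the number of items assigned to the $2K^2$ slots around a ladder item $p$. Then $\sum_pW_p\le2K^2n$. These items truly lie within $2K^2$ ladder steps of $p$, so $W_p=O(K^2b)$. The marks play no role in Steps 1 and 2. Conditionally on those steps, the number of tests has mean at most $2n/K^3$ and variance $O(nb)$. It is thus at most $3n/K^3$ w.h.p., and each test costs $O(K^2\log n)$. ∎

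### B.2 Ranking a Block

Fix $0<\eta<1$ and put $\ell=(\beta+\eta)\log n$. Write $\mathrm{kl}$ for the Bernoulli divergence. We extend $\Phi$ and $T$ to any array $p$ of winning probabilities in $(0,1)$, by using $\mathrm{kl}(p_{ij},F(y'_j-y'_i))$ in (2). On a block $B$ with at least two items, we run two routines on separate comparisons.

> **Algorithm 2: Rank a block**
>
> *Fast routine.*
> 1. Shuffle the items. Compare each pair $s=\lceil\sqrt{\log n}\,\rceil$ times, and estimate its winning probability by $\hat p_{ij}=(\text{wins}+1)/(s+2)$.
> 2. Choose $(\sigma,w)$ with $\Phi_{\sigma,w}(\hat p)\ge1$ and $|w|\le T(\hat p)+\eta/2$. Give up if there is none.
> 3. Compare each pair $n_{ij}=\lceil(1+\eta)\ell w_{ij}\rceil+s$ more times. Return $\sigma$ if these new outcomes are at least $e^\ell$ times as likely under $\hat p$ as under every $y'\in\mathrm{Alt}(\sigma)$. Otherwise give up.
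>
> *Safe routine.* For $r=0,1,\dots$, run a $2^{-r}$-test on all pairs, until every item is declared close to at most $d$ others. Return a ranking consistent with the *above* and *below* answers of the last round.
>
> *Schedule.* Make one safe comparison after every $\lceil1/\eta\rceil$ fast ones, and use the first ranking returned. If the fast routine gives up, continue with the safe routine alone.

By (7) and Lemma 1, the safe routine returns a valid ranking. If it does not stop in round $r$, some $d+2$ items lie in an interval of length $4\cdot2^{-r}$. The cost of Algorithm 2 is therefore at most

$$C_\eta\,|B|^2\sum_{i\in B}h_i\,\log n.\tag{8}$$

Call the fast routine *successful* if, run to completion, it returns a ranking within $(1+\eta)(T(\theta_B)+\eta)\ell$ comparisons. In that case Algorithm 2 costs at most

$$(1+\eta)^2(T(\theta_B)+\eta)\,\ell.\tag{9}$$

**Lemma 5.** *The fast routine returns an invalid ranking with probability at most $e^{-\ell}$. For a fixed vector $\theta_B$, it is successful with probability tending to 1 as $n\to\infty$.*

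*Proof.* Given Step 1, the likelihood ratio of $\hat p$ against $\theta_B$ on the new outcomes has mean 1. If $\sigma$ is invalid, then $\theta_B\in\mathrm{Alt}(\sigma)$, and Markov's inequality gives the first statement.

For the second, suppose that $p'$ and $p''$ converge to the same point of $(0,1)$. Comparing the coefficients of $-\log z$ and $-\log(1-z)$ shows that

$$\mathrm{kl}(p'',z)\ge(1-o(1))\,\mathrm{kl}(p',z)-o(1)\quad\text{uniformly in }z\in(0,1).\tag{10}$$

Both $\hat p$ and the empirical frequencies $\bar p$ of Step 3 converge in probability to the true winning probabilities. The following estimates hold in probability. By (10), a slightly scaled certificate for $\theta_B$ is a certificate for $\hat p$. Hence $T(\hat p)\le T(\theta_B)+o(1)$, which gives the cost bound and shows that $|w|$ is bounded. By (10) again, $\Phi_{\sigma,w}(\bar p)\ge1-o(1)$. The log-likelihood ratio against any $y'\in\mathrm{Alt}(\sigma)$ is then

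$$\sum_{i<j}n_{ij}\big[\mathrm{kl}(\bar p_{ij},F(y'_j-y'_i))-\mathrm{kl}(\bar p_{ij},\hat p_{ij})\big]\ge(1+\eta)\ell\,\Phi_{\sigma,w}(\bar p)-o(\ell)\ge\ell .\qquad∎$$

### B.3 Proof of Theorem 2

Run Algorithm 1, run Algorithm 2 on every block, and concatenate the results with the separators.

**Accuracy.** The expected number of blocks on which the fast routine returns an invalid ranking is at most $ne^{-\ell}=n^{1-\beta-\eta}$. By Markov's inequality, w.h.p. there are fewer than $n^{1-\beta}/b$ such blocks. Removing them leaves a valid ranking, so $R_d(\sigma)<n^{1-\beta}$.

**Unsuccessful blocks.** For every interval $I$ of ranks, draw in advance the randomness that the fast routine would use on $I$, and attach it to $\min I$. Set

$$Y_i=\sum_I|I|^2\Big(\sum_{j\in I}h_j\Big)\mathbf 1\{\text{the fast routine is unsuccessful on }I\}.$$

The sum is over intervals with $\min I=i$ and $2\le|I|<b$ that contain no isolated marked item.

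Let $J_i$ be the distance from $i$ to the next isolated marked item. Then $Y_i\le J_i^3\sum_{j=i}^{i+J_i}h_j$. This bound does not depend on $n$. It is integrable by (5), because $J_i$ has an exponential tail. Lemma 5 and dominated convergence give $\mathbf EY_i\to0$, and this mean is the same for all $i$. By Lemma 3, for every fixed $\varepsilon>0$,

$$\sum_iY_i\le\varepsilon n\quad\text{w.h.p.}\tag{11}$$

By (8), the unsuccessful blocks cost at most $\eta n\log n$ w.h.p.

**Successful blocks.** We bound $\sum_BT(\theta_B)$. First consider blocks whose two bounding separators are consecutive marked items. If $i$ is marked and the next marked item is $j\le i+b$, let $Y'_i=T(\theta_{i+1},\dots,\theta_{j-1})$. Otherwise let $Y'_i=0$. The marks are independent of the gaps, and the Claim gives $t_N\le(\kappa+\eta)N+C'_\eta$. Hence

$$\mathbf EY'_i\le q\sum_{N\ge1}q(1-q)^Nt_N\le\kappa+\eta+qC'_\eta .$$

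Now let $i$ belong to any other block. Either $i$ is within $b$ of an end of $[n]$, or the nearest marked item weakly below or weakly above $i$ is within distance $b$ and is not isolated. The second event has probability at most $8\lambda/K$. By Lemma 2 and (5), these blocks contribute at most a sum of local variables with total mean $O(b+nK^{-1/5})$.

For large $K$, Lemma 3 thus gives $\sum_BT(\theta_B)\le(\kappa+2\eta)n$ w.h.p. With Lemma 4 and (9), the total cost is w.h.p. at most

$$\Big(\frac1{\log2}+\frac{C_\lambda}K+\eta+(1+\eta)^2(\beta+\eta)(\kappa+3\eta)\Big)n\log n .$$

Choosing $\eta$ small and then $K$ large proves (a).

**Part (b).** Take $\beta=1$. Let $\hat\sigma$ rank the items of a block by their number of wins in Step 1 of the fast routine. Require the fast routine to use $\sigma=\hat\sigma$, with $|w|$ within $\eta/2$ of the infimum for this ranking. Let the safe routine return $\hat\sigma$ whenever $\hat\sigma$ is consistent with its answers. This is possible because Step 1 ends before the safe routine does.

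For a fixed block, $\hat\sigma$ is the true ranking with probability tending to 1. Add this event to the definition of success. The proof above then applies with $T^\circ$ and $\kappa^\circ$ in place of $T$ and $\kappa$. Every successful block is ranked exactly. By (11), the other blocks contain at most $\varepsilon n/d$ items w.h.p. Each of these is displaced by at most $d$, so $\Delta(\sigma)\le\varepsilon$. ∎

## C Analysis of Arbitrary Strategies

Fix a strategy with budget $m=O(n\log n)$, and let $\mathcal S$ be the event $R_d(\sigma)<n^{1-\beta}$. All estimates are uniform over such strategies.

### C.1 The Cost of Searching

**Lemma 6.** *Fix $r$ and $\varepsilon>0$. Call a comparison* long *if the true ranks of its items differ by more than $r$, and* short *otherwise. The probability that $\mathcal S$ holds and at most $(1-\varepsilon)n\log_2n$ comparisons are long tends to 0.*

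*Proof.* Generate the outcome at time $t$ as $\mathbf 1\{U_t\le F(x_t)\}$, where $x_t$ is the parameter difference of the ordered pair of names and the $U_t$ are independent uniforms. Round all parameters down to multiples of $1/\log^2n$. Call $t$ *exceptional* if the rounded difference would give a different outcome. The expected number of exceptional times is at most $m/\log^2n=o(n)$. So with probability $1-o(1)$ there are at most $n$ of them, and all gaps are at most $\log^2n$.

On this event we encode the run for a decoder that knows $(U_t)$ and the random seed of the strategy. Maintain a forest on the names, initially without edges.

- For a short comparison between two components, record its time, its outcome and its rounded difference, and join the components. This happens fewer than $n$ times, and the difference takes $O(\log^4n)$ values.
- For a comparison within a component, the decoder already knows the rounded difference. Record the time only if it is exceptional.
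- For a long comparison between two components, record the outcome as one bit.

These records determine the run. There are $2^{O(n\log\log n)}$ sets of at most $n$ times. So, given $(U_t)$ and the seed, the runs in question have at most $2^{(1-\varepsilon)n\log_2n+O(n\log\log n)}$ possible outputs.

A given output satisfies $\mathcal S$ for at most $2^n\,n^{n^{1-\beta}}(2d+1)^n=2^{O(n)}$ assignments of names: choose the removed items, their true ranks, and the order of the rest. The assignment is uniform among $n!$ possibilities and is independent of $(U_t)$ and the seed. The lemma follows. ∎

### C.2 Local Alternatives

The next lemma shows that, when weights fail to certify a ranking, a bounded perturbation on a grid witnesses the failure.

**Lemma 7.** *Let $y\in\mathbb R^N$ be increasing with gaps at most $g$, and put $H=(4d+2)g+2$. Let $0<\zeta\le1$, and suppose that no difference of two distinct entries of $y$ lies in $\zeta\mathbb Z$. If $\sigma$ is valid for $y$ and $\Phi_{\sigma,w}(y)<\phi$, then some $v\in(\zeta\mathbb Z\cap[-H,H])^N$ has $y+v\in\mathrm{Alt}(\sigma)$ and divergence less than $\phi+\zeta|w|$.*

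*Proof.* Take $y'\in\mathrm{Alt}(\sigma)$ of divergence less than $\phi$. After a small perturbation, ties occur one pair at a time on the segment from $y$ to $y'$. Move $y'$ back along this segment to just after the first time that $\sigma$ becomes invalid. This does not increase the divergence.

Now some item $i$ has displacement $d+1$, and no item has more. Ranks under $y$ and $y'$ differ by at most $2d+1$. So an item $j$ whose order relative to $i$ has changed satisfies $|j-i|\le4d+2$, and thus $|y_j-y_i|\le H-2$.

Shift $v=y'-y$ so that $v_i=0$, and clip its entries to $[-(H-1),H-1]$. This preserves the order of every item relative to $i$. It moves each difference $v_j-v_k$ toward 0, so the divergence does not increase. Finally, round all entries down to $\zeta\mathbb Z$ if the rank of $i$ is too high, and up if it is too low. Item $i$ remains displaced by more than $d$. Each difference changes by at most $\zeta$, and $D$ is 1-Lipschitz in its second argument. ∎

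Fix $N$ and a finite set $V\subset[-H,H]$. For $0\le a\le n-N$, let $B_a=\{a+1,\dots,a+N\}$. For $v\in V^N$, define $\theta^{a,v}=\theta+u$, where

$$u_{a+k}=v_k\ \ (1\le k\le N),\qquad u_i=v_1\ \ (i\le a),\qquad u_i=v_N\ \ (i>a+N).$$

Items keep their names under this move. Let $\Lambda(a,v)$ be the log-likelihood ratio of the observed outcomes under $\theta$ against $\theta^{a,v}$. Call the window $B_a$ *$\ell$-exposed* if there is a $v$ with $\Lambda(a,v)\le\ell$ such that the restriction of $\sigma$ to the items of $B_a$ is invalid for $\theta^{a,v}$.

Put $\mu=\lceil2\log n/\log\log n\rceil$. Let $\mathcal R$ be the event that no unit interval contains more than $\mu$ of $\theta_1,\dots,\theta_n$. Then $\mathbf P(\mathcal R^c)\le n\lambda^\mu/\mu!\to0$. On $\mathcal R$,

$$|i-j|\le\mu\,(1+|\theta_i-\theta_j|).\tag{12}$$

**Lemma 8.** $\mathbf E\big[\mathbf 1_{\mathcal S\cap\mathcal R}\cdot\#\{\ell\text{-exposed windows}\}\big]\le e^\ell\,n^{1-\beta+o(1)}$.

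*Proof.* Index the parameters by names, modulo a common shift. By (1), their prior density is proportional to $\exp(-\lambda(\max\theta-\min\theta))$. A move changes this density by a factor of at most $e^{2\lambda H}$.

Condition on the seed and on all outcomes, which fixes the output. Call a triple $(\theta,a,v)$ *admissible* if $\mathcal S\cap\mathcal R$ holds for $\theta$ and $v$ exposes $B_a$. For such a triple, the posterior density at $\theta$ is at most $e^{\ell+2\lambda H}$ times the posterior density at $\theta^{a,v}$. On each region where the order of the names is fixed, the map $\theta\mapsto\theta^{a,v}$ is a translation. Change variables on each region and sum over regions, $a$ and $v$. The conditional expectation is then at most

$$e^{\ell+2\lambda H}\,\sup_{\theta'}\#\{\text{admissible }(\theta,a,v):\theta^{a,v}=\theta'\}.$$

It remains to bound this count. Two items can change order only if their shifts differ and their distance is at most $2H$. By (12), both then have ranks in

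$$J_a=[\,a-(2H+1)\mu,\ a+N+(2H+1)\mu\,].$$

So the move permutes the ranks in $J_a$ and fixes all other ranks. Given $\theta'$, $a$ and $v$, the shifts of the items outside $J_a$ are known. There are at most $|V|^{O(\mu)}=n^{o(1)}$ choices for the other shifts, and hence for $\theta$.

To count the choices of $a$, fix a smallest set $S$ of items whose removal makes $\sigma$ valid for $\theta'$. If an admissible triple exists, then $|S|\le n^{1-\beta}+O(\mu)$: remove a set that works for $\theta$, together with the items of $J_a$. By Lemma 1, the window of any admissible triple contains an item of $S$. The rank of this item under $\theta'$ lies in $J_a$. This leaves $O(\mu|S|)\le n^{1-\beta+o(1)}$ choices for $a$. There are $O(1)$ choices for $v$. ∎

### C.3 Proof of Theorem 3

By enlarging the budget, we may assume that $c=1/\log2+\beta(\kappa-2\varepsilon)$ with $0<2\varepsilon<\kappa$. Put $\ell_0=\beta\log n$. Choose $0<\eta<1/4$ so small that

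$$c_0:=(1-4\eta)(\kappa-\eta)-(1+\eta)(\kappa-\varepsilon)>0 .$$

We take a large constant $N$, and define short and long comparisons with $r=\sqrt N$. By Lemma 6, on $\mathcal S$ and outside an event of probability $o(1)$, there are at most $(\kappa-\varepsilon)n\ell_0$ short comparisons.

**Good windows.** Call $B_a$ *good* if it has the following two properties.

- Its gaps are at most $\log^2N$.
- We have $\theta_j-\theta_i\ge(j-i)/(2\lambda)$ for all integers $i<j$ such that $j-i>\sqrt N$ and $[i,j]$ meets $B_a$.

By a Chernoff bound, a window fails to be good with probability at most $Ne^{-\lambda\log^2N}+\sum_{k>\sqrt N}(k+N)e^{-k/6}$. This tends to 0 as $N\to\infty$. Set

$$\tau_a=\mathbf 1\{B_a\text{ is good}\}\,\min\{T(\theta_{B_a}),N^2\}.$$

By Lemma 2, $T(\theta_{B_a})/N$ is bounded in $L^{5/4}$ uniformly in $N$. Hence $\mathbf E\tau_a/N\to\kappa$. For large $N$, the ergodic theorem gives, with probability $1-o(1)$,

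$$\sum_a\tau_a\ge(\kappa-\eta)Nn.\tag{13}$$

Put $H=(4d+2)\log^2N+2$, $\zeta=\eta/N^2$ and $V=\zeta\mathbb Z\cap[-H,H]$.

**The likelihood ratio.** Let $i_t<j_t$ be the items compared at time $t$. Let $x_t=\theta_{j_t}-\theta_{i_t}$, and let $\omega_t$ indicate that $j_t$ wins. For a move $u$, direct computation gives

$$\Lambda(a,v)=\sum_tD(x_t,\,x_t+u_{j_t}-u_{i_t})-\sum_k(u_{k+1}-u_k)Z_k,\tag{14}$$

where $Z_k=\sum_{t:\,i_t\le k<j_t}(\omega_t-F(x_t))$. We bound the short terms, the long terms and the second sum in turn.

**Short comparisons.** Define weights $w^a$ on the pairs of $B_a$ as follows. A short comparison inside $B_a$ adds $1/\ell_0$ to its own pair. For a short comparison with exactly one item in $B_a$, replace the outside item by the nearer endpoint of $B_a$, and add $2/\ell_0$ to the resulting pair unless it is degenerate.

This replacement leaves $u_{j_t}-u_{i_t}$ unchanged and reduces $x_t$. All remaining short comparisons have $u_{j_t}=u_{i_t}$. So by (4), the short terms of (14) sum to at most $\ell_0$ times the divergence of $\theta_{B_a}+v$ under $w^a$.

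A short pair lies inside at most $N$ windows, and has exactly one item in at most $2\sqrt N$ windows. For large $N$, this gives

$$\sum_a|w^a|\le(N+4\sqrt N)(\kappa-\varepsilon)n\le(1+\eta)(\kappa-\varepsilon)Nn .$$

With (13), we get $\sum_a\big((1-4\eta)\tau_a-|w^a|\big)\ge c_0Nn$. Each term is at most $N^2$. Therefore at least $c_0n/N$ windows satisfy

$$|w^a|<(1-4\eta)\tau_a .$$

These windows are good and have $|w^a|\le N^2$. On $\mathcal S$, Lemma 1 shows that the restriction of $\sigma$ is valid on all but $Nn^{1-\beta}=o(n)$ of them. On such a window, $w^a/(1-4\eta)$ has total weight less than $T(\theta_{B_a})$, so it does not certify this restriction. Lemma 7, with $\phi=1-4\eta$, provides a $v\in V^N$ that invalidates the restriction and whose short terms sum to at most $(1-3\eta)\ell_0$.

**Long comparisons.** A comparison at rank distance $k>\sqrt N$ is affected by the moves of at most $k+N$ windows. If the window is good, (3) bounds its term in (14) by $2H^2e^{2H-k/(2\lambda)}$, for every $v$. Since $H=O(\log^2N)$, for large $N$ we have

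$$\sup_{k>\sqrt N}\,(k+N)\,2H^2e^{2H-k/(2\lambda)}\le N^{-3}.$$

So the long terms sum to at most $\eta\ell_0$ for every $v$, except on at most $mN^{-3}/(\eta\ell_0)$ good windows. For large $N$, this number is at most $c_0n/(4N)$. We now fix $N$.

**Fluctuations.** Given the parameters and the names, each $Z_k$ is the final value of a martingale. On $\mathcal R$, (12) and the inequality $(1+x)F'(x)\le1$ for $x\ge0$ give

$$\sum_k\mathbf E[Z_k^2\mid\theta]=\mathbf E\Big[\sum_t(j_t-i_t)F'(x_t)\,\Big|\,\theta\Big]\le\mu m=o(n\log^2n).$$

With probability $1-o(1)$, only $o(n)$ indices therefore have $|Z_k|>\eta\ell_0/(2HN)$. On all but $o(n)$ windows, the second sum in (14) is then at most $\eta\ell_0$ in absolute value, for every $v$.

**Conclusion.** On $\mathcal S\cap\mathcal R$ and outside an event of probability $o(1)$, at least $c_0n/(2N)$ windows are $(1-\eta)\ell_0$-exposed. Lemma 8 and Markov's inequality yield

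$$\mathbf P(\mathcal S)\le o(1)+\frac{2N}{c_0n}\,n^{(1-\eta)\beta}\,n^{1-\beta+o(1)}=o(1)+n^{-\eta\beta+o(1)}\longrightarrow0.\qquad∎$$
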